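# A one-series proof of a rate in the strong law of large numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doukhan, Klesov and Lang (2010) showed that if the partial sums of a stationary sequence satisfy $\mathbb E|S_n|^p\le Cn^{p/2}$ for some $p>2$, then $S_n=o(\sqrt n\,\ln^b n)$ almost surely for every $b>1/p$. We prove this by taking the expectation of one nonnegative series and writing $n$ in base two. No maximal inequality is used. We also show by an example that their companion theorem on kernel estimators is false as stated. Its rate is recovered, for $p>2$ and under the usual bias condition, when a moment bound is assumed for the radial derivative of the kernel as well.

*AMS Subject Classifications:* 60F15, 60G10, 62G07.

*Key words and phrases:* strong law of large numbers, rate of convergence, dyadic blocks, kernel estimators.

## 1. Introduction

Moment bounds for blocks of a random sequence restrict the almost sure growth of its partial sums. This principle goes back to Rademacher and Menshov, and was developed by Gál and Koksma [5] and Serfling [11]. Doukhan, Klesov and Lang [2] base their strong laws for weakly dependent sums on one result of this kind, their Theorem 3, which we take as the main theorem of that paper. They obtain it from the maximal inequality of Móricz [9] and the general strong law of Fazekas and Klesov [4].

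The shortest earlier argument known to us is that of Wu [12, Proposition 1 and (12)]; Ernst and Schneider [3, Lemma 2.1] give a recent account for $p=2$. It too has two stages. One first estimates $\max_{n\le 2^J}|S_n|$ in $L^p$, and then sums over $J$.

The proof in Section 2 has one stage. Each dyadic block is weighted by a power of the product of its scale index and its position index. The expectation of the resulting series factors into two copies of $\sum k^{-s}$, and the rest is a deterministic geometric sum.

The ingredients have precedents. The binary decomposition is classical. Extracting a random constant from a summable family of moments is a standard device (see [5] and [7, Lemma 2.1]), and bounds indexed by scale and position are familiar for random wavelet series [8]. Abdesselam [1] already used dyadic blocks, without a maximal inequality, to prove a strong law with a rate under power decay of covariances. What we add is the product weight, which gives the full range $b>1/p$ at once.

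Section 3 deduces Theorem 3 of [2] at full strength. Section 4 is not needed for that purpose. It treats Theorem 6 of [2], on kernel estimators, which needs an additional hypothesis.

## 2. Basic result

**Theorem 1.** *Let $p>0$ and $a>1/p$. Let $S_0=0,S_1,S_2,\dots$ be random variables such that*

$$\mathbb E|S_n-S_m|^p\le C(n-m)^{ap},\qquad 0\le m<n. \tag{1}$$

*Then $S_n=o(n^a\ln^b n)$ almost surely, for every $b>1/p$.*

**Proof.** Fix $\beta$ with $1/p<\beta<\min(a,b)$. Put $D_{j,k}=S_{k2^j}-S_{(k-1)2^j}$ and define $Z\ge0$ by

$$Z^p=\sum_{j\ge0}\sum_{k\ge1}\left(\frac{|D_{j,k}|}{2^{ja}\,k^\beta\,(j+1)^\beta}\right)^p .$$

By (1), $\mathbb EZ^p\le C\big(\sum_{k\ge1}k^{-\beta p}\big)^2<\infty$. So $Z$ is almost surely finite, and by its definition $|D_{j,k}|\le Z\,2^{ja}k^\beta(j+1)^\beta$ for all $j,k$.

Deleting the binary digits of $n$ one at a time, from the lowest, writes $S_n$ as the sum of the $D_{j,\lfloor n/2^j\rfloor}$ over those $j$ for which the digit of $2^j$ is $1$. In these terms $k\le n/2^j$ and $j+1\le\log_2 2n$. Hence

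$$|S_n|\le Z\,n^a(\log_2 2n)^\beta\sum_{j:\,2^j\le n}\Big(\frac{2^j}{n}\Big)^{a-\beta}\le\frac{Z}{1-2^{\beta-a}}\;n^a(\log_2 2n)^\beta. \tag{2}$$

Since $\beta<b$, the theorem follows. ∎

**Remark 1.** The argument of [12] and [3] also uses the binary expansion, a geometric sum and a convergent series of expectations. In addition, it bounds the largest block at each scale below a horizon $2^J$, combines the scales by Minkowski's inequality to obtain a maximal inequality, and passes from the times $2^J$ back to all $n$. These three steps are absent here, and each block is counted once instead of once per horizon. The only probabilistic fact used is that a nonnegative series with summable expectations converges almost surely.

**Remark 2.** A weighted maximal inequality comes out as a consequence. For $1/p<\beta<a$, (2) gives

$$\mathbb E\sup_{n\ge1}\left(\frac{|S_n|}{n^a(\log_2 2n)^\beta}\right)^p\le\frac{C\,\zeta(\beta p)^2}{(1-2^{\beta-a})^p}.$$

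One may also replace $(j+1)^\beta$ by any positive nondecreasing $v_j$ with $\sum v_j^{-p}<\infty$. The same lines then give $S_n=O(n^av_{\lfloor\log_2n\rfloor})$ almost surely, which includes the usual refinements with iterated logarithms.

**Notation.** Below, $\|\cdot\|_p$ is the $L^p$ norm, and $c$ denotes positive nonrandom constants that may change from line to line.

## 3. Partial sums

Let $(X_i)$ be a centered stationary sequence and $S_n=X_1+\dots+X_n$. The two statements below are Theorem 3 and the second part of Theorem 4 of [2].

**Theorem 2.**

1. *If $p>2$ and $\mathbb E|S_n|^p\le Cn^{p/2}$ for all $n\ge1$, then for every $b>1/p$*
$$\lim_{n\to\infty}\frac{S_n}{\sqrt n\,\ln^b n}=0\quad\text{a.s.}$$
2. *If $\alpha>1$ and $\mathbb ES_n^2\le Cn^\alpha$ for all $n\geq 1$, then $S_n=o(n^{\alpha/2}\ln^bn)$ almost surely for every $b>1/2$.*

**Proof.** By stationarity, $S_n-S_m$ has the law of $S_{n-m}$. Apply Theorem 1 with $a=1/2$ in the first case, and with $p=2$, $a=\alpha/2$ in the second. ∎

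**Example 1 (weak dependence).** Sections 3.1–3.3 of [2] give conditions of strong mixing and of causal or noncausal weak dependence under which $\mathbb E|S_n|^p\le Cn^{p/2}$. Dependence enters their strong laws only through this bound. For $p>2$, Theorem 2 therefore applies in each of these settings.

**Remark 3.** The boundary case $\mathbb ES_n^2\le Cn$ needs another weight. For $\beta>1$, put

$$Z^2=\sum_{j,k}\frac{D_{j,k}^2}{k2^j\,(1+j+\log_2k)^{2\beta}}.$$

Then $\mathbb EZ^2\le c\sum_kk^{-1}(1+\log_2k)^{1-2\beta}<\infty$. The Cauchy–Schwarz inequality, applied to the binary decomposition, gives $|S_n|\le Z\sqrt n\,(\log_22n)^{\beta+1/2}$. Thus $S_n=o(\sqrt n\ln^bn)$ almost surely for $b>3/2$.

The first part of Theorem 4 of [2] states the range $b>1$ when the covariance series converges. Its proof uses a maximal bound of order $n\ln n$, whereas the inequality quoted there gives $n\ln^2n$, and hence $b>3/2$. We make no claim for $1<b\le3/2$.

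## 4. Functional estimation

### 4.1. Kernel estimators

Let $(X_i,Y_i)$ be a stationary sequence in $\mathbb R^d\times\mathbb R$ with $Y_0$ integrable. Suppose that $X_0$ has a density $f$, and put $g(u)=f(u)\,\mathbb E(Y_0\mid X_0=u)$. Fix a point $x$, a regularity parameter $\rho>0$, and a Lipschitz kernel $K$ with compact support. For real $s\ge1$ and integer $n\ge1$, put

$$h_s=s^{-1/(2\rho+d)},\qquad H=\frac{\rho}{2\rho+d},\qquad \widehat g_n(x)=\frac1{nh_n^d}\sum_{i=1}^nY_iK\Big(\frac{X_i-x}{h_n}\Big).$$

For a bounded Borel function $L$, write

$$T_L(n,h)=\sum_{i=1}^n\Big\{Y_iL\Big(\frac{X_i-x}h\Big)-\mathbb E\,Y_iL\Big(\frac{X_i-x}h\Big)\Big\}.$$

Theorem 6 of [2] asserts that, under the regularity conditions (A1)–(A3) of that paper, the bound

$$\|T_K(n,h)\|_p\le C\sqrt{nh^d}\qquad\text{for all } n,h \tag{3}$$

implies, for every $\varepsilon>1/p$,

$$\lim_{n\to\infty}\frac{n^H}{\ln^\varepsilon n}\big(\widehat g_n(x)-g(x)\big)=0\quad\text{a.s.} \tag{4}$$

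However, passing from $h_m$ to $h_n$ changes every summand, and (3) does not control this change well enough. Section 4.2 gives a counterexample.

The change is governed by the radial derivative $K_1(u)=\frac{d}{dt}K(tu)\big|_{t=1}$, which we set equal to $0$ where it does not exist. This function is bounded and has compact support.

**Theorem 3.** *Let $p>2$. Assume that, for both $L=K$ and $L=K_1$,*

$$\|T_L(n,h)\|_p\le C\big((nh^d)^{1/2}+(nh^d)^{1/p}\big),\qquad n\ge1,\quad 0<h\le1. \tag{5}$$

*Then $\widehat g_n(x)-\mathbb E\widehat g_n(x)=o(n^{-H}\ln^\varepsilon n)$ almost surely, for every $\varepsilon>1/p$. If moreover $\mathbb E\widehat g_n(x)-g(x)=O(h_n^\rho)$, then (4) holds.*

**Proof.** Put $a=1/p+H(1-2/p)$, so that $1/p<a<1/2$, and let $W_L(m,s)=s^{a-H}T_L(m,h_s)$.

For $1\le m\le s$ we have $mh_s^d=ts^{2H}$, where $t=m/s\in[1/s,1]$. Both $(ts^{2H})^{1/2}$ and $(ts^{2H})^{1/p}$ are at most $t^as^H$; for the second, use $t^{1/p-a}\le s^{a-1/p}$. So (5) gives

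$$\|W_L(m,s)\|_p\le2Cm^a,\qquad 1\le m\le s,\quad L\in\{K,K_1\}. \tag{6}$$

Set $S_0=0$ and $S_n=W_K(n,n)$. The function $s\mapsto W_K(m,s)$ is locally Lipschitz. Integrating its derivative gives, for $1\le m<n$,

$$S_n-S_m=W_K(n,n)-W_K(m,n)+\int_m^n\Big((a-H)W_K(m,s)+\frac{W_{K_1}(m,s)}{2\rho+d}\Big)\frac{ds}s .$$

By stationarity, $W_K(n,n)-W_K(m,n)$ has the law of $W_K(n-m,n)$. From (6) and the inequality $\ln(1+y)\le y^a/a$, valid for $y\ge0$, we get

$$\|S_n-S_m\|_p\le2C(n-m)^a+c\,m^a\ln(n/m)\le c\,(n-m)^a .$$

For $m=0$ the same bound is (6). Theorem 1 applies, and $n^{-a}S_n=n^H(\widehat g_n(x)-\mathbb E\widehat g_n(x))$. The last assertion follows from $h_n^\rho=n^{-H}$. ∎

The bias condition is the usual one. It follows from Taylor's formula when $g$ is Hölder of order $\rho$ near $x$, $\int K=1$, and the moments of $K$ of every positive integer order less than $\rho$ vanish. The choice $Y_i\equiv1$ gives the density estimator.

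**Example 2 (independence).** Let the pairs $(X_i,Y_i)$ be independent, with $\|Y_0\|_p<\infty$. Suppose that $f(u)$ and $f(u)\,\mathbb E(|Y_0|^p\mid X_0=u)$ are bounded near $x$. The summands $\xi_i$ of $T_L(n,h)$ then have second and $p$th absolute moments $O(h^d)$. Rosenthal's inequality [10] for centered i.i.d. variables,

$$\mathbb E\Big|\sum_{i=1}^n\xi_i\Big|^p\le c_p\big((n\,\mathbb E\xi_1^2)^{p/2}+n\,\mathbb E|\xi_1|^p\big),$$

gives (5) for both kernels.

### 4.2. A counterexample

Take $d=1$, $x=0$, $\rho=2$ and $K(u)=(1-|u|)_+$. Then $h_n=n^{-1/5}$ and $H=2/5$.

**Proposition 1.** *There is a bounded stationary sequence $(X_i,Y_i)$ with the following properties. The $X_i$ are independent and uniform on $[-1,1]$, the pair $(X_0,Y_0)$ has a density, and $g\equiv0$. For every $p\ge1$, (3) holds for all $n\ge1$ and $h>0$, with a constant depending only on $p$. Nevertheless,*

$$\limsup_{n\to\infty}\frac{n^{2/5}}{\ln n}\,\widehat g_n(0)>0\quad\text{a.s.}$$

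These properties imply (A1)–(A3) of [2]. Theorem 6 of [2] therefore fails whenever $1/p<\varepsilon\le1$, and the hypothesis on $K_1$ cannot be omitted from our Theorem 3.

**Proof.** *Construction.* Let $\psi$ be smooth, supported in $(-1,1)$, equal to $1$ near $0$, and such that $0\le\psi\le1$. Put $t_j=4^{-j}$ for $j\ge1$. Take mutually independent uniform variables: $X_i$ and $V_i$ on $[-1,1]$, $U_j$ on $[2t_j,3t_j]$, and $\Theta_j$ on $[-\pi,\pi]$. Define

$$w_j(u)=j\,t_j^4\,\psi\Big(\frac{u-U_j}{t_j^{3/2}}\Big),\qquad Y_i=X_iV_i+\sum_{j\ge1}\cos(\Theta_j+i\,t_j^5)\,w_j''(X_i).$$

Since the phases are independent and uniform, the sequence is stationary and $\mathbb E(Y_0\mid X_0)=0$. The term $X_0V_0$ gives $(X_0,Y_0)$ a density.

The $w_j$ are supported in the disjoint intervals $I_j=(t_j,4t_j)\subset(0,1)$, and $|w_j''|\le cjt_j\le c\sqrt{t_j}$. Thus $|Y_i|\le c|X_i|^{1/2}$, and so $|Y_iK(X_i/h)|\le c\sqrt h$.

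Let $\mathcal F$ be generated by all the $U_j$ and $\Theta_j$. By Taylor's formula, $\int_0^h(1-u/h)\,w_j''(u)\,du=w_j(h)/h$. Therefore

$$M(n,h):=\mathbb E\big(T_K(n,h)\mid\mathcal F\big)=\sum_{j\ge1}\frac{w_j(h)}{2h}\sum_{i=1}^n\cos(\Theta_j+i\,t_j^5). \tag{7}$$

Given $\mathcal F$, the summands of $T_K(n,h)$ are independent. By Hoeffding's inequality [6], a sum of $n$ independent variables bounded in absolute value by $B$ deviates from its mean by more than $yB\sqrt n$ with probability at most $2e^{-y^2/2}$. So $R=T_K-M$ satisfies

$$\mathbb P\big(|R(n,h)|>y\sqrt{nh}\ \big|\ \mathcal F\big)\le2e^{-cy^2},\qquad y>0. \tag{8}$$

*The moment bound.* By (8), it is enough to prove (3) for $M$. We may suppose that $h\in I_j$ for some $j$, since otherwise $M(n,h)=0$. Only the $j$th term of (7) is then present.

Its coefficient is at most $jt_j^3$. It vanishes unless $|U_j-h|<t_j^{3/2}$, an event of probability at most $2^{1-j}$. The sum of cosines is bounded in absolute value by $\min(n,\pi t_j^{-5})\le(\pi n)^{1/2}t_j^{-5/2}$. Hence

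$$\|M(n,h)\|_p\le j\,2^{(1-j)/p}\sqrt{\pi nt_j}\le C_p\sqrt{nh}.$$

*The lower bound.* The integers $n_j=\lfloor U_j^{-5}\rfloor$ are $\mathcal F$-measurable, with $n_j\asymp t_j^{-5}$ and $\ln n_j\asymp j$. Since $h_{n_j}-U_j=O(t_j^6)=o(t_j^{3/2})$, we have $w_j(h_{n_j})=jt_j^4$ for all large $j$.

Almost surely, $\Theta_j\in[-1,0]$ for infinitely many $j$. For such $j$ and $1\le i\le n_j$, the angle $\Theta_j+it_j^5$ lies in $[-1,1]$, so its cosine exceeds $1/2$. By (7), infinitely often

$$M(n_j,h_{n_j})\ge\frac{j\,t_j^3\,n_j}{16}\ge c\,j\,n_j^{2/5}.$$

On the other hand, (8) with $y=\sqrt j$ and the Borel–Cantelli lemma give $R(n_j,h_{n_j})=O(\sqrt j\,n_j^{2/5})$ almost surely. Since $n^{2/5}\,\widehat g_n(0)=n^{-2/5}\,T_K(n,h_n)$, the proposition follows. ∎

**Remark 4.** The example is not ergodic, which Theorem 6 of [2] permits. It does not decide whether (4) holds under the particular mixing and weak dependence conditions of Section 4.2 of [2].
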